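# Delay Limits for Multiuser MISO Content-Centric Networks with Ergodic Fading and Local Channel Knowledge at the Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-antenna base station can reduce delay by serving many requests with one multicast, and by sending several streams at once. We determine how far the two can be combined, over all codes and all schedulers. There are $L$ antennas and $N$ large files with popularities $p_i$. Requests are Poisson with rate $\lambda$, and each comes from a new user without a cache. The fading is i.i.d. Rayleigh, with a fixed block length and a fixed power limit per block. The base station knows every channel, and each user knows only its own. Let $C_0$ be the single-user capacity without transmitter channel knowledge. Let $\Psi(x)$ be the value of $(\sum_i\sqrt{p_i})^2$ after the least popular fraction $x$ of the demand is removed. For $N\le e^L$ and every $\eta\in(0,1)$, we prove that the optimal mean sojourn time satisfies

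$$(1-\eta)\frac{\Psi(AL/\lambda)}{2C_0}\le D^*\le(1+\eta)\frac{\Psi(aL/\lambda)}{2C_0}+B,$$

where $a,A,B$ depend only on $\eta$, the power and the block length. Thus spatial multiplexing removes a fraction of order $L/\lambda$ of the demand, and the remaining demand obeys the square-root law of a single broadcast stream. The proof rests on a new converse for multigroup multicast. In the same model, with $m$ users per group and between $L/m$ and $e^L$ groups, the sum capacity is $\Theta(1+L/m)$, and its gap to $C_0$ vanishes as $m/L\to\infty$.

**Index Terms:** MISO, Multigroup Multicasting, Multiplexing, Scheduling, Queueing Delay, Converse, Reverse Hypercontractivity.

## I. Introduction

Much of the traffic at a base station (BS) consists of repeated requests for files from a finite library. A content-centric network (CCN) merges such requests and answers them with one transmission. If the BS has several antennas, it can also transmit several files together. With $m$ users waiting for each file and $L$ antennas, one might hope to serve about $mL$ requests at a time.

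Raghu, Panju and Sharma [1] studied this combination for a multiple input, single output (MISO) downlink. They coupled the Simple Multicast Queue (SMQ) of [2], a first-come-first-served queue with merging, to SDMA, NOMA, OMA and rate-splitting beamformers, and gave approximations for the mean sojourn time. In their simulations with homogeneous users, extra streams help at light load and bring almost nothing at heavy load. This leaves two questions. Is the loss caused by the schemes that were tried, or by the channel? And what is the least delay that any joint design of queue and physical layer can attain?

We review the relevant literature first. The capacity scaling of multi-antenna multicast to one group is given in [3]. For several groups, [4] finds the degrees of freedom of beamforming with and without rate splitting, and [5] gives the rates of particular massive MIMO precoders. Broadcast is combined with multiuser beamforming in [6]. The results in [4]–[6] concern specific families of schemes.

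A converse for all codes is more delicate. Multigroup multicast is a compound broadcast channel, and it was conjectured in [7] that its degrees of freedom fall to one as the groups grow. The conjecture was disproved in [8], [9]: when all nodes know all channels, interference alignment retains a multiplexing gain for any finite group size. Ergodic alignment [10] gives gains at finite SNR as well. A collapse of the degrees of freedom is known when the channel state information at the transmitter (CSIT) has finite precision [11]. For a single message and additive interference known at the transmitter, [12] shows that this knowledge loses value as receivers are added. We are not aware of a converse that shows the collapse for many messages, at finite SNR and with perfect CSIT.

On the scheduling side, the square-root rule [13] governs the waiting time of uncoded periodic broadcast. Coding against packet loss is added in [14]. Broadcasting popular items and serving the others on demand is a well-known design [15]. These works do not bound what coding across files, or a multi-antenna physical layer, could achieve.

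Our contributions are listed below. Except where stated, they are for the model of Section II. It has homogeneous Rayleigh fading, fixed block length and per-block power, large files, one user per request, and users who know only their own channels. In this summary, $N\le e^L$.

- We bound the multigroup multicast sum capacity over all codes (Theorem 1). With enough groups, the total rate delivered to the users is of order $m+L$. When $m/L$ is large, one stream without CSIT is nearly optimal.
- We bound the sojourn time distribution of every scheme (Theorem 2). Up to a small error, no scheme does better than one broadcast cycle of rate $C_0$ together with instantaneous service for $O(L)$ requests per unit time.
- We give a dual queue, split by popularity, that matches the resulting bound on the mean (Theorem 3). The leading factor $1/(2C_0)$ is exact. The two bounds differ by a constant factor in the load and by an additive constant.
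- We derive the delay for Zipf popularity (Corollary 1). For exponents below one, it rises from $O(1)$ to $\Theta(N)$ at a load of order $L$. For exponents between one and two, queues that give all files comparable delays are polynomially suboptimal.
- For schemes that superpose separately encoded files, we prove a bound of the same form for any coherence time and with global channel knowledge (Proposition 2).

Section II gives the model. Sections III and IV describe the transmission modes and the queue. Section V proves the physical-layer converse, and Section VI turns it into limits on the sojourn time. Section VII discusses consequences, and Section VIII concludes.

*Notation: Logarithms are natural and $[N]=\{1,\dots,N\}$. The Euclidean and Frobenius norms are written $\|\cdot\|$. $H(\cdot)$ is entropy, differential for continuous variables, and $\mathrm{KL}$ is relative entropy. $E[S;\mathcal A]$ means $E[S\mathbf 1_{\mathcal A}]$. Constants in $O,\Omega,\Theta$ depend only on the power, the block length and the Zipf exponent.*

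## II. System Model

The BS has $L$ antennas and each user has one. Time is divided into blocks of $T$ channel uses. In block $t$ the BS sends $X_t\in\mathbb C^{L\times T}$, and user $k$ receives

$$y_{k,t}=X_t^Hh_{k,t}+z_{k,t},\qquad \|X_t\|^2\le PT. \tag{1}$$

The vectors $h_{k,t}\sim\mathcal{CN}(0,I_L)$ and $z_{k,t}\sim\mathcal{CN}(0,I_T)$ are all independent. We write $h_k$ for the fading sequence of user $k$, and $\mathbf h$ for the fading of all users.

The files $W=(W_1,\dots,W_N)$ are independent and uniform, with $F$ nats each. One unit of time is $F$ channel uses, so a rate in nats per channel use is also a rate in files per unit time. During $[0,\tau]$, requests for file $i$ arrive as a Poisson process of rate $\lambda_i=\lambda p_i$, where $p_1\ge\dots\ge p_N>0$ and $\sum_ip_i=1$. Each request comes from a new user. Files, requests, fading and noise are mutually independent.

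**Schemes.** Let $\omega$ consist of the record of all requests and any shared randomness. It is known to everyone. The transmitted signal may be any function, possibly randomized, of $(W,\omega,\mathbf h)$ that satisfies (1). In particular, it may depend on future requests and future fading. There is no feedback of channel outputs.

User $k$ arrives at time $\tau_k$ and observes $(h_{k,t},y_{k,t})$ in the blocks that start at or after $\tau_k$. From these observations and $\omega$, it decides when to stop and outputs an estimate of its file. Its *sojourn time* is the time from arrival to stopping.

Let $D_i$ be the sojourn time of a typical request for file $i$. That is, $\Pr(D_i\le d)$ is the expected number of such requests with sojourn time at most $d$, divided by $\lambda_i\tau$. The error probability for file $i$ is defined in the same way, and $\epsilon$ denotes its maximum over $i$. The *optimal mean sojourn time* is

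$$D^*=\inf\ \liminf\ \sum_ip_iE[D_i],$$

where the infimum is over sequences of schemes with $F,\tau\to\infty$ and $\epsilon\to0$.

Three quantities describe the answer. The first is the capacity without CSIT,

$$C_0=\frac1T\sup I(X;X^Hh+z\mid h),$$

where $X$ is independent of $(h,z)$ and $\|X\|^2\le PT$. It is at most $\log(1+P)$. Using a single antenna bounds it below by a positive constant that does not depend on $L$. The second is

$$\Psi(x)=\min\Big\{\Big(\sum_i(1-\theta_i)\sqrt{p_i}\Big)^2:\ \theta\in[0,1]^N,\ \sum_ip_i\theta_i\le x\Big\}. \tag{2}$$

One minimizer removes files from the least popular upwards, and has at most one fractional coordinate. The third is

$$\tilde L=L\log\Big(e+\frac{\log N}{L}\Big).$$

The logarithmic factor allows for multiuser diversity in a very large library. If $N\le e^L$, then $L\le\tilde L\le2L$.

*Remarks:* In [1], a fixed population of users makes the requests, and the channel is constant during a file. Here the population is large, and a file spans many fading blocks. Section VII-B treats slow fading for a restricted class of schemes.

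## III. Transmission Schemes

The upper bound needs only two modes.

### A. Broadcast Mode

The BS ignores the fading and uses a point-to-point code. By the channel coding theorem, every listening user can decode at any rate below $C_0$.

### B. Unicast Mode

This mode is conjugate beamforming, normalized to satisfy (1).

**Lemma 1.** *There is $R_u>0$, depending only on $P$, such that $L$ users can simultaneously receive separate streams at any rate below $R_u$ each. The BS needs only the current fading.*

*Proof.* Idle positions are filled with dummy users. To send symbols $c_1,\dots,c_L\in\{\pm1\}$ in one channel use, let $g=\sum_lc_lh_l$ and transmit $\sqrt P\,g/\|g\|$.

Given the symbols, the vectors $c_lh_l$ are i.i.d. standard Gaussian. Hence $c_lh_l-g/L$ is $\mathcal{CN}(0,(1-1/L)I)$ and independent of $g$. It follows that $c_ly_l$ equals $\sqrt P\|g\|/L$ plus independent Gaussian noise of variance at most $1+P$. The variable $\|g\|^2/L^2$ has mean $1$ and second moment at most $2$. By the Paley–Zygmund inequality, it exceeds $1/2$ with probability at least $1/8$.

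Therefore the sign of $\mathrm{Re}\,y_l$ differs from $c_l$ with a probability that does not depend on the symbols and is bounded away from $1/2$, uniformly in $L$. Use a separate code for each of the $T$ positions in a block. Each code then sees a memoryless binary symmetric channel. ∎

## IV. A Dual Queue Split by Popularity

The dual queue of [1] separates users by channel quality. Here we separate requests by popularity, in the spirit of [15].

Fix small $\alpha,\beta>0$ and put $a=\beta R_u/4$. An evenly spread fraction $\beta$ of the blocks uses the unicast mode, and the other blocks use the broadcast mode. Let $\theta$ be the minimizer described after (2), for $x=aL/\lambda$.

**Unicast queue.** With probability $\theta_i$, a request for file $i$ joins one of $L$ first-come-first-served servers, chosen uniformly. Each server works at rate $\beta R_u/2$.

**Broadcast queue.** The remaining demand for file $i$ is $\bar p_i=p_i(1-\theta_i)$. Class $j\ge0$ contains the $n_j$ files with $e^{-(j+1)\alpha}<\sqrt{\bar p_i}\le e^{-j\alpha}$. Each nonempty class sends its files in round-robin order, on its own share of the blocks, at rate

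$$R_j=(1-2\beta)C_0\,\frac{e^{-j\alpha}(n_j+1)}{Z},\qquad Z=\sum_{j:n_j>0}e^{-j\alpha}(n_j+1).$$

A user waits for the next complete transmission of its file.

**Proposition 1.** *For every $\eta\in(0,1)$ there are $a,B>0$, depending only on $\eta,P,T$, such that this causal scheme achieves a limiting mean sojourn time of at most $(1+\eta)\Psi(aL/\lambda)/(2C_0)+B$.*

*Proof.* Let $F\to\infty$ and then $\tau\to\infty$. The error probability and the block duration tend to zero.

Each unicast server is an initially empty M/D/1 queue with arrival rate at most $a$ and service time $2/(\beta R_u)$. Its load is at most $1/2$. By the Pollaczek–Khinchine formula, its mean sojourn time is at most $3/(\beta R_u)$.

A broadcast request in class $j$ has mean sojourn time $(n_j/2+1)/R_j$. These requests contribute at most

$$\sum_jn_je^{-2j\alpha}\frac{n_j+2}{2R_j}\le\sum_j\frac{e^{-2j\alpha}(n_j+1)^2}{2R_j}=\frac{Z^2}{2(1-2\beta)C_0},$$

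where the sums are over nonempty classes. At most one $\theta_i$ is fractional, so $\sum_i\sqrt{\bar p_i}\le\sqrt{\Psi(x)}+1$. Hence

$$Z\le e^\alpha\big(\sqrt{\Psi(x)}+1\big)+(1-e^{-\alpha})^{-1}.$$

Thus $Z^2$ is at most $(1+\alpha)e^{2\alpha}\Psi(x)$ plus a constant depending on $\alpha$. Choose $\alpha$ and $\beta$ so that $(1+\alpha)e^{2\alpha}/(1-2\beta)\le1+\eta$. ∎

## V. Converse for Multigroup Multicast

We compare every user with one *reference receiver*, whose channel the BS does not know. At the resolution of the noise, the transmitted signal carries only $O(\tilde L)$ nats per channel use. This limits its total dependence on the channels of all the users. We show that the advantage of a user over the reference receiver is at most proportional to that user's share of this dependence.

Proportionality is essential. A continuity estimate would give an error of the order of the square root of the share, and the sum of these errors would grow with the number of files.

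In this section we condition on $\omega$ and consider blocks $1,\dots,n$. The files need not have equal sizes. Fix $\delta\in(0,1/10]$ and set

$$\Lambda=8L+4\log\frac N\delta,\qquad \nu=\frac\delta\Lambda,\qquad r=(\sqrt P+1)\sqrt T,$$

$$\sigma^2=\frac{\delta}{\delta+r^2},\qquad \rho^2=1-\sigma^2,\qquad q=\frac{\delta}{2(1+r^2)}.$$

Note that $L\nu\le\delta/8$, $\rho^2\ge1-\delta$ and $\sigma^2/\rho^2=\delta/r^2$.

### A. Dependence of the Signal on the Channels

Let $V_t$ be independent $L\times T$ matrices with i.i.d. $\mathcal{CN}(0,\nu)$ entries, independent of $(W,\mathbf h,X)$. Put $V_t'=V_t$ if $\|V_t\|^2\le T$. Otherwise draw $V'_t$ afresh from the law of $V_t$ conditioned on that event. Then $V'_t$ has this conditioned law, which is symmetric. Define

$$\hat X_t=X_t+V_t',\qquad U=(W,\hat X_1,\dots,\hat X_n),\qquad K_k=I(h_k;U).$$

We have $\|\hat X_t\|\le r$.

**Lemma 2.** *$\sum_kK_k\le nT\bar K$, where $\bar K=L\log\big(2e(1+P/(L\nu))\big)=O(\tilde L\log(1/\delta))$.*

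*Proof.* The $h_k$ are independent of each other and of $W$. Hence

$$\sum_kK_k\le I(\mathbf h;U)=I(\mathbf h;\hat X\mid W)\le I(X;\hat X)\le\sum_t\big[H(\hat X_t)-H(V'_t)\big].$$

Since $E\|\hat X_t\|^2\le PT+LT\nu$, we have $H(\hat X_t)\le LT\log(\pi e(P/L+\nu))$. By Markov's inequality, $\Pr(\|V_t\|^2\le T)\ge1/2$. So the density of $V'_t$ is at most $2(\pi\nu)^{-LT}$, and $H(V'_t)\ge LT\log(\pi\nu)-\log2$. ∎

### B. The Reference Receiver

In block $t$ the reference receiver observes $G_t=(g_t,v_t)$, where

$$g_t\sim\mathcal{CN}(0,\rho^2I_L),\qquad v_t=\rho^{-2}\hat X_t^Hg_t+\zeta_t,$$

$$\zeta_t\sim\mathcal{CN}\Big(0,\ (1-3\delta)I_T-\frac{\delta}{r^2}\hat X_t^H\hat X_t\Big).$$

Given all the variables defined earlier, the $g_t$ and $\zeta_t$ are independent and have these laws. The covariance of $\zeta_t$ is at least $(1-4\delta)I_T$.

The reason for this choice is the following identity. Let $\xi_t\sim\mathcal{CN}(0,\Gamma)$ be independent noise, with $\Gamma=\mathrm{diag}(\sigma^2I_L,\delta I_T)$. Given $\hat X_t=x$, the vector $G_t+\xi_t$ is $\mathcal{CN}(0,\Sigma_x)$, where

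$$\Sigma_x=\begin{pmatrix}I_L&x\\x^H&x^Hx+(1-2\delta)I_T\end{pmatrix}. \tag{3}$$

The lower right entry follows from $\rho^{-2}-\delta/r^2=1$. This is the law of $(h,x^Hh+z^\circ)$ for a standard Gaussian $h$ and independent noise $z^\circ$ of variance $1-2\delta$. So the reference receiver can imitate such a user exactly, by adding noise whose law does not depend on $x$.

Moreover, $\Sigma_x\preceq2\,\mathrm{diag}(I_L,(1+r^2)I_T)$ and $\sigma^2\ge2q$. Therefore

$$\Gamma\succeq q\,\Sigma_x. \tag{4}$$

**Lemma 3.** *$I(U;G_t)\le T(C_0+12\delta)$.*

*Proof.* Drop the index $t$ and put $s=1-4\delta$. Write $\zeta=z_0+\zeta'$, where $z_0\sim\mathcal{CN}(0,sI)$ is independent of everything else and $\zeta'$ has conditional covariance $\delta(I-\hat X^H\hat X/r^2)$. Then $v=v_0+v_1$, with

$$v_0=\rho^{-2}X^Hg+z_0,\qquad v_1=\rho^{-2}V'^Hg+\zeta'.$$

We have $E[v_1\mid g,v_0]=0$ and $E\|v_1\|^2\le LT\nu/\rho^2+\delta T\le2\delta T$.

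Let $p$ be the density of $v_0$ given $g$. It is a mixture of Gaussians of variance $s$, so $\log p(y)+\|y\|^2/s$ is convex in $y$. Jensen's inequality, applied conditionally on $(g,v_0)$, gives

$$H(v\mid g)\le-E\log p(v_0+v_1)\le H(v_0\mid g)+E\|v_1\|^2/s.$$

Next, $\rho v_0=X^H(g/\rho)+\rho z_0$ is the output of channel (1) with fading independent of $X$ and noise variance below one. Adding noise increases entropy, so

$$H(v_0\mid g)\le T\big(C_0+\log(\pi e)-\log\rho^2\big).$$

Finally, $g$ is independent of $U$, and $H(v\mid g,U)\ge T\log(\pi es)$. Altogether,

$$I(U;G)\le T\big(C_0+2\delta/s-\log(\rho^2s)\big)\le T(C_0+12\delta).\qquad∎$$

### C. Comparison of a User with the Reference Receiver

We use Borell's reverse hypercontractive inequality [16] in the following form. If $Z_1,Z_2$ are independent copies of a centred Gaussian vector, $0<q<1$, and $f\ge0$ is bounded and measurable, then

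$$E_{Z_1}\log E_{Z_2}f\big(\sqrt{1-q}\,Z_1+\sqrt q\,Z_2\big)\ge\frac1q\log E\big[f(Z_1)^q\big]. \tag{5}$$

The idea of smoothing a decoder and applying reverse hypercontractivity is due to Liu, van Handel and Verdú [17]. Here we smooth the fading and the output together. By (3), the cost of smoothing is paid once for all users, in Lemma 3.

**Lemma 4.** *For every user $k$, file $i$ and set $\mathcal I\subseteq[n]$ of blocks,*

$$I\big(W_i;(h_{k,t},y_{k,t})_{t\in\mathcal I}\big)\le I(W_i;G_{\mathcal I})+\frac{K_k}{q}+\frac{\delta T|\mathcal I|}{N}. \tag{6}$$

*Proof.* We drop the index $k$, and also $t$ where possible.

*Step 1: replacing $X$ by $\hat X$.* The left side of (6) involves only one user, so we may realize that user's noise as we wish. Let $\chi=\mathbf 1\{\|h\|^2\le\Lambda\}$ and

$$z=\chi V^Hh+z^\circ+z^+.$$

Given all other variables, $z^\circ$ and $z^+$ are independent white Gaussian vectors with variances $1-2\delta$ and $2\delta-\chi\nu\|h\|^2$. The second variance is at least $\delta$. Given $(W,\mathbf h,X)$, the vectors $z$ are standard Gaussian and independent across blocks, as required. Now

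$$y=y^\circ+e+z^+,\qquad y^\circ=\hat X^Hh+z^\circ,\qquad e=(\chi V-V')^Hh.$$

To bound $e$, let $S_j$ be a sum of $j$ independent unit exponentials. For $b\ge8j$,

$$E[S_j;S_j>b]=j\Pr(S_{j+1}>b)\le j2^{j+1}e^{-b/2}\le e^{-b/4}.$$

Also, $\|V-V'\|\le2\|V\|\mathbf 1\{\|V\|^2>T\}$, and $(V,V')$ is independent of $h$. Therefore

$$E\|e\|^2\le8E\big[\|V\|^2;\|V\|^2>T\big]+2\nu T\,E\big[\|h\|^2;\|h\|^2>\Lambda\big]\le10\nu Te^{-\Lambda/4}\le\frac{\delta^2T}{N}.$$

Let $Y^\circ=(h_t,y_t^\circ)_{t\in\mathcal I}$. The left side of (6) is at most

$$I(W_i;Y^\circ)+I\big(W_i;(e_t+z_t^+)_{t\in\mathcal I}\mid Y^\circ\big).$$

Shifting $z_t^+$ by $e_t$ costs at most $\|e_t\|^2/\delta$ in relative entropy. Comparing with the law of $z^+$ given $h$ thus bounds the second term by $\delta T|\mathcal I|/N$.

*Step 2: comparing $Y^\circ$ with $G_{\mathcal I}$.* Let $\pi_w(y)=\Pr(W_i=w\mid Y^\circ=y)$, and define

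$$\bar\pi_w(G_{\mathcal I})=E_\xi\,\pi_w(G_{\mathcal I}+\xi_{\mathcal I}).$$

This is a probability vector in $w$ that depends only on $G_{\mathcal I}$. Hence

$$H(W_i\mid G_{\mathcal I})\le-E\log\bar\pi_{W_i}(G_{\mathcal I}). \tag{7}$$

Fix $U=u$, with $W_i=w$ and $\hat X_t=x_t$. Let $\Sigma$ be block diagonal with blocks $\Sigma_{x_t}$, $t\in\mathcal I$, and let $Q_u=\mathcal{CN}(0,\Sigma)$. By (4), $\xi_{\mathcal I}$ can be written as a sum $\xi'+\xi''$ of independent Gaussian vectors, where $\xi''$ has covariance $q\Sigma$. By (3), $G_{\mathcal I}+\xi'$ is then $\mathcal{CN}(0,(1-q)\Sigma)$.

Let $P_u$ be the law of $Y^\circ$ given $U=u$. Apply Jensen's inequality to the average over $\xi'$, then (5), and then the Donsker–Varadhan inequality:

$$E\big[\log\bar\pi_w(G_{\mathcal I})\mid U=u\big]\ge\frac1q\log E_{Q_u}[\pi_w^q]\ge E_{P_u}[\log\pi_w]-\frac1q\mathrm{KL}(P_u\|Q_u).$$

Under both $P_u$ and $Q_u$, the outputs are $x_t^Hh_t+z^\circ_t$ with independent noise. So $\mathrm{KL}(P_u\|Q_u)$ is the divergence of the law of $h_{\mathcal I}$ given $U=u$ from its unconditional law. Its mean over $u$ is $I(h_{\mathcal I};U)\le K_k$. Averaging over $u$ and using (7) gives

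$$H(W_i\mid G_{\mathcal I})\le H(W_i\mid Y^\circ)+K_k/q.$$

Together with Step 1, this proves (6). ∎

### D. Sum Capacity

Consider channel (1) without a queue. There are $N$ disjoint groups of $m$ users, and group $i$ wants an independent message of rate $R_i$. Let $C_{\rm sum}$ be the supremum of $\sum_iR_i$ over codes whose error probability vanishes at every user.

**Theorem 1.** *Suppose the BS knows all channels and each user knows only its own. There is $c=c(P,T)$ such that, for all $L,N,m$ and $\delta\in(0,1/10]$,*

$$\max\big\{C_0,\ R_u\min(N,L/m)\big\}\le C_{\rm sum}\le C_0+13\delta+c\,\frac{\tilde L}{m}\cdot\frac{\log(1/\delta)}{\delta}.$$

*In particular, $C_{\rm sum}=\Theta(1+L/m)$ for $L/m\le N\le e^L$, and $C_{\rm sum}-C_0\to0$ whenever $m/\tilde L\to\infty$.*

*Proof.* For the lower bound, share the broadcast mode among the groups, or share the unicast mode equally among the $Nm$ users.

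For the upper bound, apply Fano's inequality and Lemma 4 with $\mathcal I=[n]$. For each user $k$ in group $i$,

$$nTR_i\le I(W_i;G_{[n]})+K_k/q+\delta nT/N+o(n).$$

Average over the users in each group, and sum over the groups. The messages are independent, and the $G_t$ are independent given $U$. Hence $\sum_iI(W_i;G_{[n]})\le\sum_tI(U;G_t)$. Lemmas 2 and 3 now give $\sum_iR_i\le C_0+13\delta+\bar K/(qm)$. ∎

## VI. Theoretical Limits on the Sojourn Time

In a queue, users listen over different windows, and the scheduler can react to their arrival times. We deal with these two issues in turn.

### A. Windows of Different Lengths

Keep $\omega$ fixed. For $j\in\mathbb Z$, let $G[j,\ell]$ consist of the $G_t$ with $t\in[n]$ and $j\le t<j+\ell$. Define

$$\phi_i=\sup_{\ell\ge1}\ \frac1\ell\sum_{j\in\mathbb Z}I(W_i;G[j,\ell]).$$

The next argument adapts the converse for priority encoding [18], in the sliding-window form of [19].

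**Lemma 5.** *$\sum_i\phi_i\le nT(C_0+12\delta)$.*

*Proof.* Choose a length $\ell_i$ for each file. For this proof, relabel the files so that $\ell_1\le\dots\le\ell_N$. Put

$$S_i(\ell)=\sum_jI(U;G[j,\ell]\mid W_1,\dots,W_i),\qquad 0\le i\le N.$$

The $G_t$ are independent given $U$, so

$$S_i(\ell+1)-S_i(\ell)=\sum_{t=1}^n\Big[H\big(G_t\mid G[t-\ell,\ell],W_1,\dots,W_i\big)-H(G_t\mid U)\Big].$$

This is nonincreasing in $\ell$. Since $S_i(0)=0$, the ratio $S_i(\ell)/\ell$ is nonincreasing too. The files are independent and are contained in $U$, so

$$S_{i-1}(\ell)-S_i(\ell)=\sum_jI(W_i;G[j,\ell]\mid W_1,\dots,W_{i-1})\ge\sum_jI(W_i;G[j,\ell]).$$

Using $S_i(\ell_{i+1})/\ell_{i+1}\le S_i(\ell_i)/\ell_i$, we obtain

$$\sum_i\frac{S_{i-1}(\ell_i)-S_i(\ell_i)}{\ell_i}\le\frac{S_0(\ell_1)}{\ell_1}\le S_0(1).$$

Lemma 3 bounds $S_0(1)$. Take the supremum over the $\ell_i$. ∎

### B. Distribution of the Sojourn Time

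We need one Poisson estimate. Let $M$ be Poisson with mean at most $\mu$. For any $\delta>0$ and $b\ge1$,

$$E\big[M;M>(1+\delta)\mu+b\big]\le(1+\delta)^{1-b}E[M]. \tag{8}$$

Indeed, the left side equals $E[M]\Pr(M+1>(1+\delta)\mu+b)$. Apply Markov's inequality to $(1+\delta)^M$, whose mean is at most $e^{\delta\mu}$, and use $(1+\delta)\log(1+\delta)\ge\delta$.

**Theorem 2.** *For every $\eta\in(0,1)$ there is $\kappa=\kappa(\eta,P,T)$ with the following property. For every scheme of Section II there are $f_i>0$ and $u_i\ge0$ such that*

$$\Pr(D_i\le d)\le f_id+u_i+\eta+\epsilon+1/F\qquad\text{for all }i\text{ and }d>0, \tag{9}$$

$$\sum_if_i\le C_0+\eta+N/\tau,\qquad\sum_i\lambda_iu_i\le\kappa\tilde L. \tag{10}$$

Here $f_i$ plays the role of the frequency of file $i$ in a broadcast cycle, and $u_i$ that of the fraction of its requests served by unicast.

*Proof.* Apply Section V to the $n$ blocks inside $[0,\tau]$, so that $nT\le\tau F$. Put $c_i=E[\phi_i]/(\tau F)$, where the expectation is over $\omega$. By Lemma 5, $\sum_ic_i\le C_0+12\delta$.

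Fix $i$ and $d$. Given $\omega$, let $J(s,d)=I(W_i;G_{\mathcal I})/F$, where $\mathcal I$ is the set of blocks inside $[s,s+d]\cap[0,\tau]$. Then $0\le J\le1$. An interval of length $d$ contains at most $\ell=\lfloor dF/T\rfloor$ blocks. Each $j$ is the first block to start at or after $s$ for a set of $s$ of length $T/F$. Hence

$$\int_{\mathbb R}J(s,d)\,ds\le\frac TF\cdot\frac{\ell\phi_i}{F}\le\frac{d\,\phi_i}{F}. \tag{11}$$

Consider a request $k$ for file $i$ with $\tau_k\le\tau-d$. By Fano's inequality and Lemma 4, the probability given $\omega$ that it decodes correctly within time $d$ is at most

$$J(\tau_k,d)+\frac{K_k}{qF}+\frac{\delta d}{N}+\frac1F. \tag{12}$$

The function $J$ depends on the arrival times, so we cannot simply replace its average over arrivals by a time average. Let $\Delta=\delta d$, and let $M(s)$ count the requests for file $i$ in $[s,s+\Delta]$. For $s\in[\tau_k-\Delta,\tau_k]$ we have $J(\tau_k,d)\le J(s,d+\Delta)$. Summing over the requests for file $i$ gives

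$$\sum_kJ(\tau_k,d)\le\frac1\Delta\int_{\mathbb R}M(s)\,J(s,d+\Delta)\,ds.$$

Put $b=1+\log(1/\delta)/\log(1+\delta)$. Where $M(s)\le(1+\delta)\lambda_i\Delta+b$, use this bound together with (11). Elsewhere use $J\le1$, the estimate (8), and $\int E[M(s)]\,ds=\lambda_i\tau\Delta$. The result is

$$\frac{1}{\lambda_i\tau}E\sum_kJ(\tau_k,d)\le(1+\delta)^2c_id+\frac{2bc_i}{\delta\lambda_i}+\delta. \tag{13}$$

Requests that arrive after $\tau-d$ add at most $d/\tau$ to $\Pr(D_i\le d)$, and decoding errors add at most $\epsilon$. By (12) and (13), inequality (9) holds whenever $\delta\le\eta$, with

$$f_i=(1+\delta)^2c_i+\frac\delta N+\frac1\tau,\qquad\lambda_iu_i=\frac{2bc_i}{\delta}+\frac{1}{qF\tau}\,E\sum_{k\text{ requests }i}K_k.$$

Neither quantity depends on $d$. Summing over $i$ and using Lemma 2,

$$\sum_if_i\le(1+\delta)^2(C_0+12\delta)+\delta+\frac N\tau,\qquad\sum_i\lambda_iu_i\le\frac{2b}{\delta}(C_0+12\delta)+\frac{\bar K}{q}.$$

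Since $C_0\le\log(1+P)$ and $\tilde L\ge1$, a sufficiently small $\delta=\delta(\eta,P)$ gives (10). ∎

### C. Optimal Mean Sojourn Time

**Theorem 3.** *In the model of Section II, for every $\eta\in(0,1)$ there are $a,A,B>0$, depending only on $\eta,P,T$, such that for all $L,N,\lambda$ and all popularities,*

$$(1-\eta)\frac{\Psi(A\tilde L/\lambda)}{2C_0}\le D^*\le(1+\eta)\frac{\Psi(aL/\lambda)}{2C_0}+B.$$

*Proof.* The upper bound is Proposition 1.

For the lower bound, apply Theorem 2 with a parameter $\eta'\le1/4$. Put $\psi=1-\eta'-\epsilon-1/F$. Along any admissible sequence of schemes, $\psi\ge1/2$ eventually. Integrating (9) gives

$$E[D_i]\ge\frac{(\psi-u_i)_+^2}{2f_i}.$$

Let $\theta_i=\min(1,u_i/\psi)$. By (10), $\sum_ip_i\theta_i\le2\kappa\tilde L/\lambda$. By the Cauchy–Schwarz inequality,

$$\sum_ip_iE[D_i]\ge\frac{\psi^2\big(\sum_i(1-\theta_i)\sqrt{p_i}\big)^2}{2\sum_if_i}\ge\frac{\psi^2\,\Psi(2\kappa\tilde L/\lambda)}{2(C_0+\eta'+N/\tau)}.$$

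Pass to the limit and set $A=2\kappa$. Because $C_0$ is bounded below uniformly in $L$, we can choose $\eta'=\eta'(\eta,P,T)$ so that $(1-\eta')^2C_0/(C_0+\eta')\ge1-\eta$. ∎

We make three comments.

- As $\lambda\to\infty$, we get $\liminf D^*\ge(\sum_i\sqrt{p_i})^2/(2C_0)$. So the square-root bound of [13] survives coding across files and perfect CSIT. In this limit the antennas enter only through $C_0\le\log(1+P)$.
- In our model, the heavy-load behaviour simulated in [1] is a property of the channel. Rate splitting, dirty-paper coding and opportunistic scheduling are all subject to Theorems 1–3.
- The proof uses local channel knowledge in an essential way. Ergodic alignment [10] pairs blocks according to the channels of all users. Our users can learn such a pairing only through their own received signals.

## VII. Consequences and Discussion

### A. Zipf Popularity

**Corollary 1.** *Let $p_i\propto i^{-\gamma}$ with $0\le\gamma<2$, and let $N\le e^L$. There are constants $0<c_1<c_2$ such that $D^*=O(1)$ when $\lambda\le c_1L$, and the following hold when $\lambda\ge c_2L$.*

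1. *If $\gamma<1$, then $D^*=\Theta(N)$. If both $N$ and $\lambda/L$ tend to infinity, then*
$$D^*\sim\frac{2(1-\gamma)}{(2-\gamma)^2}\cdot\frac{N}{C_0}.$$
2. *If $\gamma=1$, $\lambda/L$ is fixed and $N$ is large enough, then $D^*=N^{1-\Theta(L/\lambda)}$.*
3. *If $1<\gamma<2$, put $N_\lambda=\min\{N,(\lambda/L)^{1/(\gamma-1)}\}$. Then $D^*=\Theta(N_\lambda^{2-\gamma})$, while every admissible sequence of schemes has $\liminf\max_iE[D_i]=\Omega(N_\lambda)$.*

*Proof.* The light-load claim holds because $\Psi(x)=0$ for $x\ge1$.

For $x\le1/2$, let $j(x)$ be the least $j$ with $\sum_{i>j}p_i\le x$. The minimizer in (2) keeps all files before $j(x)$ and removes all files after it. Also $\sqrt{\Psi(x)}\ge1-x$, since $\sqrt{p_i}\ge p_i$. Hence

$$\tfrac12\sum_{i\le j(x)}\sqrt{p_i}\le\sqrt{\Psi(x)}\le\sum_{i\le j(x)}\sqrt{p_i}.$$

Comparing sums with integrals gives the following.

| Exponent | $j(x)$ | $\Psi(x)$ |
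|---|---|---|
| $\gamma<1$ | $\Theta(N)$ | $\Theta(N)$ |
| $\gamma=1$, $x$ fixed | $N^{1-x+o(1)}$ | $N^{1-x+o(1)}$ |
| $1<\gamma<2$ | $\Theta(\min\{N,x^{-1/(\gamma-1)}\})$ | $\Theta(j(x)^{2-\gamma})$ |

For $\gamma<1$ we also have $\Psi(0)\sim4(1-\gamma)N/(2-\gamma)^2$ and $\sqrt{\Psi(0)}-\sqrt{\Psi(x)}\le x/\sqrt{p_N}=O(x\sqrt N)$. All the claims on $D^*$ now follow from Theorem 3.

For the last claim, suppose $E[D_i]\le\bar d$ for every $i$. Then $\Pr(D_i\le4\bar d)\ge3/4$. Apply (9) with $\eta=1/8$. Once $\epsilon+1/F\le1/8$, it gives $8\bar df_i\ge(1-2u_i)_+$. By (10), the sum of the right sides is at least $\max\{j(x)-1,\,1-x\}$, where $x=2\kappa\tilde L/\lambda$. Since $\sum_if_i=O(1)$ in the limit, $\bar d=\Omega(N_\lambda)$. ∎

The approximation in [1], [2] assigns every file in the SMQ a mean waiting time between $d/2$ and $d$, for a common $d$. We do not prove that approximation. However, by part 3, any queue whose per-file mean sojourn times are within a constant factor of each other is worse than the optimum by a factor $\Omega(N_\lambda^{\gamma-1})$. No choice of physical layer removes this loss.

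### B. Superposition Schemes with Arbitrary Coherence Time

The constant $\kappa$ in our proof grows linearly with $T$. For superposition schemes, this dependence can be removed.

Take blocks of one channel use. Let the fading of each user have any dependence over time, with $\mathcal{CN}(0,I_L)$ marginals and independence across users. Allow every user to know $\mathbf h$. A *superposition scheme* sends $X_t=\sum_iX_{i,t}$, where $X_{i,t}$ is a function of $(W_i,\omega,\mathbf h)$. We require only $E[\|X_t\|^2\mid\omega,\mathbf h]\le P$. This class includes SDMA, NOMA, OMA and rate splitting, provided that pieces of different files are encoded separately.

**Proposition 2.** *For every superposition scheme, (9) holds with $\eta=0$ and*

$$\sum_if_i\le21P+N/\tau,\qquad\sum_i\lambda_iu_i\le12P(L+\log N).$$

*Hence the optimal mean sojourn time within this class is at least $\Psi\big(13P(L+\log N)/\lambda\big)/(42P)$.*

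*Proof.* Condition on $(\omega,\mathbf h)$. Let $Q_{i,t}$ be the covariance of $X_{i,t}$, so that $\sum_i\mathrm{tr}\,Q_{i,t}\le P$. Reveal all other files to a user $k$ that wants file $i$. Its information about $W_i$ from a window $\mathcal I$ is then at most $\sum_{t\in\mathcal I}h_{k,t}^HQ_{i,t}h_{k,t}$.

Fix $d$ and $t$. The number $M$ of requests for file $i$ whose window of length $d$ contains channel use $t$ is Poisson, with mean at most $\lambda_id$. Their terms at time $t$ sum to at most $s^2\,\mathrm{tr}\,Q_{i,t}$, where $s$ is the largest singular value of their $L\times M$ channel matrix.

A real standard Gaussian $L\times M$ matrix has expected operator norm at most $\sqrt L+\sqrt M$ [20]. Apply this to the real and imaginary parts and use Gaussian concentration:

$$\Pr\big(s>\sqrt{2L}+\sqrt{2M}+\sqrt x\ \big|\ M\big)\le e^{-x}.$$

Thus $s^2\le6L+6M+3\xi$, where $\Pr(\xi>x\mid M)\le e^{-x}$, and $\xi=0$ when $M=0$. Now use (8) with $\delta=1$ and $b=1+\log_2N$, together with $E(\xi-\log N)_+\le\lambda_id/N$. This gives

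$$s^2\le12\lambda_id+12(L+\log N)+\xi',\qquad\xi'\ge0,\quad E[\xi']\le9\lambda_id/N.$$

Let $P_i=(\tau F)^{-1}\sum_{t\le\tau F}E[\mathrm{tr}\,Q_{i,t}]$, so that $\sum_iP_i\le P$. Sum over $t$ and apply Fano's inequality, treating late arrivals and errors as in Theorem 2. We obtain (9) with

$$f_i=12P_i+9P/N+1/\tau,\qquad\lambda_iu_i=12P_i(L+\log N).$$

The bound on the mean follows as in Theorem 3. ∎

## VIII. Conclusion and Future Work

We have bounded the optimal mean sojourn time of a multiuser MISO CCN from both sides, for homogeneous ergodic Rayleigh fading, one user per request, and users who know only their own channels. When $N\le e^L$, beamforming can take on the order of $L$ requests per unit time off the broadcast cycle. Beyond that, the delay is set by the square-root law at the rate of one stream without CSIT. A dual queue split by popularity achieves this with causal scheduling and point-to-point codes.

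Three questions remain open. Our constants $a$ and $A$ differ, so the load at which the delay starts to grow is located only up to a constant factor. For unrestricted codes, we do not know whether $A$ can be made independent of the block length. Finally, the exact delay trade-off between users with good and bad channels, which motivated the dual queue of [1], is not determined here.
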